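\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}{\mathcal}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{\bf Minimax Rates for Knowledge-Embedded Latent Projection at Every Sparsity Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The knowledge-embedded latent projection model of Tang, Yuan, Xia and Cai describes a sparse binary matrix by low-rank logits whose column factors are smooth functions of external embeddings. We determine its minimax Frobenius risk up to constants, for all dimensions, ranks, sparsity levels, kernel spectra and amounts of mismatch in the embeddings. The rate improves the original error bound by polynomial factors in the sparsity and in the rank. It is attained by a polynomial-time estimator that knows neither the rank nor the sparsity and needs no initialization or eigengap. This estimator satisfies an oracle inequality without logarithmic factors, in which each latent factor has its own resolution. The inequality allows arbitrarily different row densities and assumes nothing about the kernel. Its proof rests on a concentration result for sparse matrices: discarding $O(n+q)$ ones from a Bernoulli matrix with $n$ rows restores a Gaussian-order spectral norm on any fixed $q$-dimensional subspace, however coherent.
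\end{abstract}

\section{Introduction}

Binary matrices with far more columns than rows are common in clinical research and genomics. Latent space models summarize them by a low-rank matrix of logits. When rows are few, a single column says little about its own embedding, so information must be shared between columns. \citet{tang} introduced the knowledge-embedded latent projection (KELP) model for this purpose. Each column carries a pretrained semantic vector, and a function in a reproducing kernel Hilbert space (RKHS) maps this vector to the latent embedding.

\paragraph{The EHR Example.} Their application is an electronic health record (EHR) matrix with 212 patients, 3,296 features and about 88\% zeros. Such data raise three difficulties. Ones are rare. Patients can differ greatly in how many codes they accumulate. The semantic vectors are learned on another population, so they may describe some latent factors well and miss others.

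\medskip
Consider an $n\times p$ matrix with latent dimension $r$ and intercept $\rho^*\in[-M_1,-M_2]$, so that the density of ones is of order $e^{\rho^*}$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the centered kernel matrix, and let $\wt\Theta_q$ be the maximum likelihood estimator restricted to $q$ kernel principal components. Theorem~1 of \citet{tang} states that, with probability at least $1-(n+q)^{-c}$,
\begin{equation}\label{eq:old}
\|\wt\Theta_q-\Theta^*\|_F^2\lesssim e^{2M_1}r(n+q)\log(n+q)\max\Big\{e^{-M_2},\frac{\log(n+q)}{n+q}\Big\}+e^{2M_1}\|U^*\|_2^2\,\mu_{q+1}.
\end{equation}
No lower bound accompanies it. The estimator solves a nonconvex problem, and the guarantee for the associated algorithm needs a good starting point and a strong signal, and loses a condition number.

We show that, for every $\rho^*\le0$, the minimax risk is of order
\[
\min\{ne^{-\rho^*},np\}+\max_{k\le r\wedge n,\ k\le q<p}\ \min\Big\{e^{-\rho^*}k(n+q),\ \frac{n(\mu_q+\zeta)}{k}\Big\}.
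\]
Here $\zeta$ measures how far the column embeddings may deviate from the RKHS model, and $\zeta=0$ is the setting of \eqref{eq:old}. In that setting, consistent estimation is possible exactly when the expected number of ones per row diverges. The bound \eqref{eq:old} needs this number to exceed $\sqrt{p/n}$. Moreover, for a smooth kernel the risk eventually stops growing with $r$, whereas \eqref{eq:old} is at least linear in $r$.

The upper bound comes from an oracle inequality for an estimator computed by $O(\log p)$ convex programs. Its only assumption is that each row of logits stays within a constant of some nonpositive level. We also return to $\wt\Theta_q$ itself. We remove the logarithms from \eqref{eq:old}, remove $e^{2M_1}$ from its second term, and reduce the sparsity factor in its first term to $e^{-\rho^*}$.

The main obstacle is that kernel eigenvectors may be concentrated on a few columns. A sparse noise matrix projected on them can then have a much larger norm than its variance suggests. We prove that a small set of entries is responsible for the excess, and we use a convex loss on which that set has little effect.

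Section~\ref{sec:model} sets up the model and Section~\ref{sec:est} defines the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:ex} evaluates the rate in three regimes. All proofs are in the Supplementary Material at the end.

\paragraph{Notation} The Frobenius, spectral, nuclear and entrywise maximum norms are $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. Rows and columns of $A$ are $A_{i*}$ and $A_{*j}$. We put $J_p=I_p-p^{-1}\one_p\one_p^\top$ and $\sigma(t)=e^t/(1+e^t)$, and write $\wedge,\vee$ for minimum and maximum. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the quantities $B,M,C_K,\lambda$ introduced below. Throughout, $n,p\ge2$.

\section{The KELP Model}\label{sec:model}

We observe independent $Y_{ij}\in\{0,1\}$ with means $P_{ij}=\sigma(\Theta^*_{ij})$. Let $K$ be the Gram matrix of a kernel at the $p$ semantic vectors. Write
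\[
J_pKJ_p=\sum_{\ell=1}^{p-1}\mu_\ell\phi_\ell\phi_\ell^\top,\qquad \mu_1\ge\dots\ge\mu_{p-1}\ge0,
\]
where $\phi_0=p^{-1/2}\one_p,\phi_1,\dots,\phi_{p-1}$ is an orthonormal basis, and set $\mu_p=0$. Let $\Phi=(\phi_1,\dots,\phi_{p-1})$ and $\Psi=\Phi\diag(\mu_\ell^{1/2})$. Let $\Pi_q$ be the projection onto the span of $\phi_1,\dots,\phi_q$, with $\Pi_0=0$.

Fix $M>0$ and suppose $\max_jK_{jj}\le C_K$. For $r\ge1$, $\rho\le0$ and $0\le\zeta\le p$, let $\mc P(r,\rho,\zeta)$ be the set of matrices
\[
\Theta=\rho\one_n\one_p^\top+\alpha\one_p^\top+UV^\top,\qquad V=\Psi\Gamma+\mc E,
\]
with $U\in\R^{n\times r}$, $\alpha^\top\one_n=0$, $\mc E^\top\one_p=0$ and
\[
\|\alpha\|_\infty,\quad\max_i\|U_{i*}\|^2,\quad\|\Gamma\|_F^2,\quad\max_j\|\mc E_{j*}\|^2\ \le M,\qquad\|\mc E\|_F^2\le M\zeta .
\]
The matrices $\Psi\Gamma$ are exactly the centered evaluations of maps $\varphi$ with $\|\varphi\|_{\mc H}^2:=\sum_{k\le r}\|\varphi_k\|_{\mc H}^2\le M$. Thus Conditions (C1)--(C2) of \citet{tang}, with RKHS radius at most $\sqrt M$, give $\Theta^*\in\mc P(r,\rho^*,0)$. Their estimator $\wt\Theta_q$ maximizes the likelihood over those matrices in $\bigcup_{-M_1\le\rho\le-M_2}\mc P(r,\rho,0)$ for which $\Gamma$ is supported on its first $q$ rows. The term $\mc E$ is the semantic mismatch that they consider in a remark.

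Our oracle inequality needs only the following condition.
\begin{itemize}
\item[(A)] There are $\rho_1,\dots,\rho_n\le0$ and a known constant $B$ with $|\Theta^*_{ij}-\rho_i|\le B$ for all $i,j$.
\end{itemize}
Since $\|\Psi_{j*}\|^2=(J_pKJ_p)_{jj}\le4C_K$, every member of $\mc P(r,\rho,\zeta)$ satisfies (A) with $\rho_i=\rho$ and $B=2M(1+\sqrt{C_K})$. In general we put $s_i=e^{\rho_i}$ and $S=\diag(s_i)$. Then
\begin{equation}\label{eq:P}
\tfrac12e^{-B}s_i\le P_{ij}\le e^Bs_i .
\end{equation}
We measure error in the norm $\|A\|_s=\|S^{1/2}A\|_F$, which weights each row by the order of its Fisher information.

\begin{remark}[Comparison with other uses of side information]
\citet{kr} study symmetric low-rank matrices that are smooth on a graph. They obtain spectrum-dependent minimax bounds up to logarithmic factors, and adapt by nonconvex selection of one rank and one cutoff. \citet{yang} analyze gradient descent for inductive matrix completion with inexact side information, under incoherence and with logarithmic and condition number factors. \citet{acy} combine sieve projections with nuclear norm penalties under sub-Gaussian noise with variance bounded below. \citet{huang} estimate singular subspaces from a partially relevant knowledge matrix in an additive model. Without side information, minimax rates for one-bit matrix completion are due to \citet{dav} and \citet{cz}. None of these results gives the rate for sparse KELP data.
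\end{remark}

\section{Estimation Method}\label{sec:est}

\subsection{Capped Likelihood}

Let $d_i=\sum_jY_{ij}$, $\hat s_i=(d_i\vee1)/p$, $\hat\rho_i=\log\hat s_i$ and $\wh S=\diag(\hat s_i)$. Put $\tau=2B+3$ and $I_i=[\hat\rho_i-\tau,\hat\rho_i+\tau]$. Let $f_i(\theta)=\log(1+e^\theta)$ on $I_i$, and extend $f_i$ to $\R$ by its second-order Taylor polynomials at the two endpoints. Since $e^{-|t|}/4\le\sigma'(t)\le e^t$ and $\hat\rho_i\le0$,
\begin{equation}\label{eq:curv}
\tfrac14e^{-\tau}\hat s_i\le f_i''\le e^\tau\hat s_i\quad\text{on }\R .
\end{equation}
Our loss is the convex function
\[
\mc L(T)=\sum_{i,j}\big\{f_i(T_{ij})-Y_{ij}\min(T_{ij},\hat\rho_i+\tau)\big\}.
\]
It equals the negative log-likelihood when every $T_{ij}$ lies in $I_i$. The cap limits how much the fit can gain from any single observed one.

\subsection{Multiresolution Penalty and Algorithm}

Divide the basis into blocks. The columns of $Q_0$ are the $\phi_\ell$ with $0\le\ell<n$. For $b\ge1$, those of $Q_b$ are the $\phi_\ell$ with $2^{b-1}n\le\ell<2^bn$. Let $\bar h$ index the last nonempty block, and define
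\[
N_b=2^{b+1}n,\qquad\Omega(T)=\sum_{b=0}^{\bar h}\sqrt{N_b}\,\|\wh S^{1/2}TQ_b\|_*,\qquad\mc S_h=\{T:TQ_b=0\text{ for all }b>h\}.
\]
Separate nuclear norms on orthogonal components were used by \citet{ledent} and \citet{acy}, and blockwise singular value shrinkage by \citet{matsuda}. Given a constant $\lambda$, the estimator is computed in three steps.
\begin{enumerate}
\item For each $h=0,\dots,\bar h$, find $\wh T_h\in\mc S_h$ that minimizes $\mc L(T)+\lambda\Omega(T)$ over $\mc S_h$ to within an additive error of $1$.
\item Let $\hat h$ minimize $\mc L(\wh T_h)+\lambda\Omega(\wh T_h)+\lambda N_h$, and set $\wh T=\wh T_{\hat h}$.
\item Let $\wh\Theta_{ij}$ be the point of $I_i$ nearest to $\wh T_{ij}$.
\end{enumerate}

\begin{remark}[Computation]
By \eqref{eq:curv}, the objective in step 1 is strongly convex with modulus at least $c/p$. Its minimizer therefore lies in a ball of radius polynomial in $n,p$, on which its Lipschitz constant is also polynomial. The projected subgradient method reaches the required accuracy with polynomially many singular value decompositions.
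\end{remark}

\subsection{Combining Several Kernels}

Theorem~\ref{thm:oracle} below holds for any orthonormal basis with $\phi_0=p^{-1/2}\one_p$. Given $\kappa$ candidate kernels, list their first eigenvectors, then their second eigenvectors, and so on, and apply Gram--Schmidt. The leading $q$ eigenvectors of every candidate lie in the span of the first $\kappa q$ resulting vectors. Each latent factor can thus use its own best kernel, at the price of replacing $q$ by $\kappa q$.

\section{Theoretical Results}\label{sec:theory}

\subsection{Statistical Error}

For $T\in\R^{n\times p}$ define
\[
\df(T)=\min\Big\{\sum_{k=1}^t(n+q_k):\ t\ge1,\ T=\sum_{k=1}^ta_kw_k^\top,\ a_k\in\R^n,\ w_k\in\operatorname{span}(\phi_0,\dots,\phi_{q_k})\Big\}.
\]
This counts parameters when each factor has its own number $q_k$ of kernel principal components. The first result is proved in Supplementary Material~\ref{app:oracle}.

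\begin{theorem}\label{thm:oracle}
Assume (A). There is $\lambda_0$ depending only on $B$ such that, for $\lambda\ge\lambda_0$,
\[
\E\|\wh\Theta-\Theta^*\|_s^2\le C\inf_{T\in\R^{n\times p}}\big\{\|T-\Theta^*\|_s^2+\df(T)\big\}.
\]
Moreover, fix $x>0$ and $T$ with $\max_{i,j}|T_{ij}-\rho_i|\le B+1$. With probability at least $1-3e^{-x}$,
\[
\|\wh\Theta-\Theta^*\|_s^2\le C\big\{\|T-\Theta^*\|_s^2+\df(T)+x^2\big\}.
\]
The constant $C$ depends only on $B$ and $\lambda$.
\end{theorem}

No condition is placed on the rank, the RKHS norm, the eigenvectors or the spread of the row densities. From now on, $\lambda\ge\lambda_0$ is fixed.

\begin{corollary}\label{cor}
If $\Theta^*\in\mc P(r,\rho^*,0)$, then for each $1\le q<p$, with probability at least $1-3\exp\{-\sqrt{r(n+q)}\}$,
\begin{equation}\label{eq:new}
\|\wh\Theta-\Theta^*\|_F^2\le C\big\{e^{-\rho^*}r(n+q)+\|U^*\|_2^2\,\mu_{q+1}\big\}.
\end{equation}
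\end{corollary}

Since $e^{2M_1-M_2}\ge e^{-\rho^*}$, the first term of \eqref{eq:new} is smaller than that of \eqref{eq:old} by at least $\log(n+q)$. The second is smaller by $e^{2M_1}$. The estimator does not depend on $q$, $r$, $M_1$ or $M_2$. The same bound holds for the original estimator, as we prove in Supplementary Material~\ref{app:mle}.

\begin{theorem}\label{thm:mle}
Let $\Theta^*\in\mc P(r,\rho^*,0)$ with $-M_1\le\rho^*\le-M_2\le0$, and let $1\le q<p$. With probability at least $1-2e^{-(n+q)}-2\exp(-cnpe^{\rho^*})$, the bound \eqref{eq:new} holds with $\wt\Theta_q$ in place of $\wh\Theta$.
\end{theorem}

\begin{remark}[Factor-specific resolution]
Suppose $r-1$ column factors lie in the span of $q$ eigenvectors and the last is unrelated to the semantic vectors. Then $\df(\Theta^*)\lesssim r(n+q)+p$. A common cutoff that captures all the factors has $r(n+p)$ parameters, as does the model without side information. For any basis, $\df(\Theta^*)\le n+r(n+p)$, so an irrelevant kernel never costs more than this.
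\end{remark}

\begin{remark}[Recovering the embeddings]
In the KELP model $\Theta^*J_p=U^*V^{*\top}$. The best rank-$r$ approximation of $\wh\Theta J_p$ is therefore within $2\|\wh\Theta-\Theta^*\|_F$ of $U^*V^{*\top}$, and factorizing it gives row and column embeddings.
\end{remark}

\subsection{Minimax Rate}

Write $s=e^\rho$ and $\bar r=\min\{r,n,p-1\}$, and define
\begin{equation}\label{eq:R}
R=\max_{1\le k\le\bar r,\ k\le q\le p-1}\ \min\Big\{\frac{k(n+q)}{s},\ \frac{n(\mu_q+\zeta)}{k}\Big\}.
\end{equation}

\begin{theorem}\label{thm:minimax}
For all $n,p\ge2$, $r\ge1$, $\rho\le0$, $0\le\zeta\le p$ and every kernel with $\max_jK_{jj}\le C_K$,
\[
\inf_{\check\Theta}\ \sup_{\Theta\in\mc P(r,\rho,\zeta)}\E_\Theta\|\check\Theta-\Theta\|_F^2\ \asymp\ \min\{n/s,\,np\}+R,
\]
where the infimum is over all estimators and the constants depend only on $M$ and $C_K$. When $ps\ge1$, the rate is attained by $\wh\Theta$, which does not use $r$, $\rho$ or $\zeta$. When $ps<1$, the rate is $np$ and is attained by the constant matrix $\rho\one_n\one_p^\top$.
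\end{theorem}

The proof is in Supplementary Material~\ref{app:minimax}. The first term is the cost of the row effects. In \eqref{eq:R}, $k(n+q)/s$ is the cost of estimating $k$ factors at resolution $q$. The quantity $n(\mu_q+\zeta)/k$ is the squared size that $k$ equally strong factors can have at that resolution. It falls with $k$ because the factors share the norm bounds on $U$ and $V$. This effect is absent from both \eqref{eq:old} and \eqref{eq:new}.

\subsection{Concentration after Trimming}

All the upper bounds use the next result, proved in Supplementary Material~\ref{app:trim}.

\begin{proposition}\label{prop:trim}
Let $Y_{ij}\in\{0,1\}$ be independent with means $P_{ij}\le s_i$, where $s_i>0$, and let $S=\diag(s_i)$. Let $Q_0,\dots,Q_h$ be any fixed matrices with $p$ rows and orthonormal columns. Let $N_b$ be at least $n$ plus the number of columns of $Q_b$. On an enlarged probability space there is a random set $\mc R\subset[n]\times[p]$ such that
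\[
Z_{ij}=(Y_{ij}-P_{ij})\,1\{(i,j)\notin\mc R\},\qquad W=\sum_{(i,j)\in\mc R}(Y_{ij}+P_{ij})
\]
satisfy
\[
\E\exp\Big(\tfrac12\sqrt{N_b}\,\|S^{-1/2}ZQ_b\|_2\Big)\le e^{22N_b}\quad(0\le b\le h),\qquad\E e^{W/2}\le\exp\Big(300\sum_{b\le h}N_b\Big).
\]
\end{proposition}

Take one $q$-dimensional subspace and a common density $s$. After discarding positions that hold $O(n+q)$ ones, the projected noise has norm $O(\sqrt{s(n+q)})$, with probability at least $1-2e^{-(n+q)}$. The set $\mc R$ appears only in the analysis.

\begin{remark}[Connection to random matrix theory]
For the identity projection, regularization of sparse matrices goes back to \citet{fo} and \citet{llv}. Projected matrices without trimming are studied by \citet{ver} and \citet{tik}. Some trimming is needed in general, since for $Q=I$ and bounded average degree the untrimmed norm is unbounded. Our proof uses the barrier method of \citet{bss}, which \citet{sv} applied to random sums. The potential is the square-root regularized top eigenvalue of \citet{alo}. Related potentials are used for matrix concentration and discrepancy by \citet{wlz} and \citet{kat}. What we add is a rule that rejects entries according to the current resolvent, with a total cost that does not depend on the leverage scores of $Q$.
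\end{remark}

\section{The Rate in Three Regimes}\label{sec:ex}

Let $m=ps\ge1$, which is the order of the expected number of ones in a row. Let $\mathrm{MSE}$ denote the minimax risk divided by $np$.

\subsection{Dependence on Sparsity}
Let $\zeta=0$. The trace bound $\mu_q\le4C_Kp/q$ and the inequality $\min\{a,b\}\le\sqrt{ab}$ give $R\lesssim n\sqrt{p/s}$. Hence
\[
m^{-1}\lesssim\mathrm{MSE}\lesssim m^{-1/2}
\]
for every $n$, $r$ and bounded kernel. So $\mathrm{MSE}\to0$ if and only if $m\to\infty$. By comparison, \eqref{eq:old} divided by $np$ is at least $p/(nm^2)$.

\subsection{Dependence on Rank}
Let $\zeta=0$ and $\mu_q\asymp pq^{-2\nu}$ with $\nu>1/2$ fixed. With $r_*=\min\{r,n,m^{1/(2\nu+2)}\}$,
\[
\mathrm{MSE}\asymp\frac{r_*}{m}+r_*^{\frac{2\nu-1}{2\nu+1}}(nm)^{-\frac{2\nu}{2\nu+1}}.
\]
To see this, note that the $(k,q)$ term of $R/(np)$ has order $\min\{x+y,z\}$, where $x=k/m$, $y=kq/(nm)$ and $z=q^{-2\nu}/k$. For $k\le r_*$, bound it by $x+y^{2\nu/(2\nu+1)}z^{1/(2\nu+1)}$. For $k>r_*$, bound it by $z\le k^{-2\nu-1}\le r_*/m$. Conversely, $k=q=\lfloor r_*\rfloor$ gives the first term. The second term equals $r_*q_*/(nm)$ with $q_*=(nm/r_*^2)^{1/(2\nu+1)}$, so it matters only if $q_*\ge n$. In that case $q_*^{2\nu}\le m\le p$, and the admissible pair $(\lfloor r_*\rfloor,\lfloor q_*\rfloor)$ attains it.

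Once $r\wedge n\ge m^{1/(2\nu+2)}$, the rate is $m^{-(2\nu+1)/(2\nu+2)}$, however large $r$ is. The normalized bound \eqref{eq:old} is at least $r/m$, so the gain is polynomial even for dense data.

\subsection{Dependence on Mismatch}
For bounded $r$, allowing mismatch adds a term of order $\min\{\zeta/p,\ (n+p)/(nm)\}$ to $\mathrm{MSE}$. The first entry is the cost of ignoring $\mc E$, and the second is the cost of estimating it without side information. The estimator $\wh\Theta$ achieves the smaller one without knowing $\zeta$.

\section{Discussion}

Theorem~\ref{thm:minimax} identifies the Frobenius risk of the KELP model up to constants, and shows that it can be attained in polynomial time. Our results are theoretical. The estimator needs the bound $B$, and the constants, including $\lambda_0$, grow exponentially with it. We have not optimized them or tested the method numerically. We also do not know whether $\wt\Theta_q$, with the best tuning, is minimax when the rank grows.

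Condition (A) allows rows of very different densities but keeps the probabilities within a row comparable. Allowing features of very different prevalence as well would be useful for EHR data. Error bounds for individual patients are another open direction.

\appendix
\section*{Supplementary Material}

\section{Proof of Proposition \ref{prop:trim}}\label{app:trim}

\paragraph{Step 1: a score for each position.}
Fix one matrix $Q=Q_b$, with $q$ columns, and let $N=N_b\ge n+q$. With $e_i$ the standard basis vectors of $\R^n$, define in $\R^n\oplus\R^q$
\[
a_i=(s_i^{-1/2}e_i,\,0),\qquad c_j=(0,\,Q_{j*}^\top),\qquad A_{ij}=a_ic_j^\top+c_ja_i^\top .
\]
Then $\sum_is_ia_ia_i^\top$ and $\sum_jc_jc_j^\top$ are the projections onto the two summands. For any $z\in\R^{n\times p}$ we have $\lambda_{\max}(\sum z_{ij}A_{ij})=\|S^{-1/2}zQ\|_2$. For symmetric $H$ put
\[
F(H)=\min_{u>\lambda_{\max}(H)}\big\{u+\tr(uI-H)^{-1}\big\}.
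\]
Clearly $F(H)\ge\lambda_{\max}(H)$ and $F(0)\le2\sqrt N$. Let $u$ be the minimizer and $G=(uI-H)^{-1}\succ0$. Stationarity gives $\tr G^2=1$, and hence $\tr G\le\sqrt N$. Define
\[
g_{ij}=(a_i^\top Ga_i)(c_j^\top Gc_j),\qquad k_{ij}=2a_i^\top G^2c_j,\qquad v_{ij}=\|G^{1/2}A_{ij}G\|_F^2 .
\]
Note that $v_{ij}\le2(a_i^\top Ga_i)(c_j^\top G^2c_j)+2(c_j^\top Gc_j)(a_i^\top G^2a_i)$. Using subscripts $1,2$ for blocks,
\begin{align*}
\sum_{i,j}s_ig_{ij}&=\tr G_{11}\,\tr G_{22}\le N/4,\\
\sum_{i,j}s_ik_{ij}^2&=4\|(G^2)_{12}\|_F^2\le2\|G^2\|_F^2\le2,\\
\sum_{i,j}s_iv_{ij}&\le2\tr G\,\tr G^2\le2\sqrt N .
\end{align*}
So the nonnegative score $w_{ij}(H)=16g_{ij}+4Nk_{ij}^2+4\sqrt Nv_{ij}$ satisfies, for every $H$,
\begin{equation}\label{eq:score}
\sum_{i,j}s_iw_{ij}(H)\le20N .
\end{equation}

\paragraph{Step 2: adding an entry with a small score.}
Suppose $w_{ij}(H)\le1$, and let $z=Y_{ij}-P_{ij}$, so that $|z|\le1$. The matrix $X=zG^{1/2}A_{ij}G^{1/2}$ has norm at most $2\sqrt{g_{ij}}\le1/2$. Hence $uI-H-zA_{ij}\succ0$ and $(I-X)^{-1}\preceq I+X+2X^2$. Using the same $u$ in the definition of $F$ gives
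\[
F(H+zA_{ij})-F(H)\le\tr\big\{G^{1/2}(X+2X^2)G^{1/2}\big\}=zk_{ij}+2z^2v_{ij}.
\]
Let $y=\sqrt N(zk_{ij}+2z^2v_{ij})$. Both $\sqrt N|k_{ij}|$ and $2\sqrt Nv_{ij}$ are at most $1/2$. Therefore $|y|\le1$ and $y^2\le z^2(2Nk_{ij}^2+2\sqrt Nv_{ij})$. Since $e^y\le1+y+y^2$, $\E z=0$ and $\E z^2\le s_i$,
\begin{equation}\label{eq:step}
\E\exp\big(\sqrt N\{F(H+zA_{ij})-F(H)\}\big)\le1+s_iw_{ij}(H).
\end{equation}

\paragraph{Step 3: the rejection process.}
Order the $np$ positions uniformly at random, independently of $Y$. Split the list after position $m_0=\lceil np/2\rceil$, and treat the two halves separately. Within a half, keep one matrix $H_b$ for each $b$, starting from zero, and visit the positions in order. If the current position has $w^{(b)}_{ij}(H_b)>1$ for some $b$, put it in $\mc R$ and change nothing. Otherwise add $(Y_{ij}-P_{ij})A^{(b)}_{ij}$ to $H_b$ for every $b$.

Fix a half, and condition only on the positions and entries already visited in that half. There are at most $m_0$ steps. At each step, the next position is uniform on a set of at least $m_0$ positions, and its entry has its original distribution. By \eqref{eq:score} and \eqref{eq:step}, one step multiplies $\exp\{\sqrt{N_b}F(H_b)\}$ by at most $1+20N_b/m_0$ in conditional expectation. At the end of the half, therefore,
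\[
\E\exp\{\sqrt{N_b}\,\lambda_{\max}(H_b)\}\le e^{2N_b+20N_b}.
\]
Next, $\E e^{Y_{ij}+P_{ij}}\le e^{eP_{ij}}\le1+15s_i$. By \eqref{eq:score}, the positions that would be rejected at a given step satisfy $\sum s_i\le20\sum_bN_b$. If $W'$ is the contribution of this half to $W$, one step thus multiplies $e^{W'}$ by at most $1+300\sum_bN_b/m_0$ in conditional expectation. Hence $\E e^{W'}\le\exp(300\sum_bN_b)$.

The triangle and Cauchy--Schwarz inequalities combine the two halves and give both claims. \qed

\section{Proofs of Theorem \ref{thm:oracle} and Corollary \ref{cor}}\label{app:oracle}

Fix a deterministic $T$ and let $D=T-\Theta^*$. Write $\|A\|_{\hat s}=\|\wh S^{1/2}A\|_F$. In Steps 1--3, constants depend only on $B$.

\paragraph{Step 1: the row densities.}
Let $m_i=\E d_i$. Call row $i$ \emph{regular} if $m_i/2\le d_i\le2m_i$. In a regular row $d_i\ge1$, so \eqref{eq:P} gives $e^{-B}/4\le\hat s_i/s_i\le2e^B$. Consequently
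\begin{equation}\label{eq:reg}
\hat s_i\asymp s_i\quad\text{and}\quad[\rho_i-B-1,\rho_i+B+1]\subset I_i\qquad\text{for regular rows.}
\end{equation}
Put $X_i=(d_i+m_i)1\{i\text{ is irregular}\}$ and $\Lambda=\sum_i(1+X_i^2)$. We claim that
\begin{equation}\label{eq:Lambda}
\Prob\{\Lambda>C(n+x^2)\}\le2e^{-x}\qquad(x>0).
\end{equation}
Let $t>0$. If $m_i\ge t/4$, Chernoff's bounds give $\Prob(X_i>t)\le2e^{-m_i/8}\le2e^{-t/32}$. Otherwise,
\[
\Prob(X_i>t)\le\Prob(d_i>3t/4)\le e^{(e-1)m_i-3t/4}\le e^{-t/4}.
\]
So the independent $X_i$ are stochastically dominated by $32(1+E_i)$, with $E_i$ independent standard exponential variables. Let $y=\sqrt n+x$. Then $\Prob(\max_iE_i>y)\le ne^{-y}\le e^{-x}$. Also, using $e^t\le1+te^t$,
\[
\E\exp\{(E_i\wedge y)^2/(2y)\}\le1+\E(E_i^2e^{E_i/2})/(2y)=1+8/y .
\]
Hence $\sum_i(E_i\wedge y)^2\le16n+2yx$ with probability at least $1-e^{-x}$. This proves \eqref{eq:Lambda}.

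For an irregular row, put $\omega=ps_i\le2e^Bm_i$. Because $\wh\Theta_{ij}\in I_i$,
\begin{equation}\label{eq:irr}
s_i\|\wh\Theta_{i*}-\Theta^*_{i*}\|^2\le\omega\{|\log\omega|+\log(d_i\vee1)+\tau+B\}^2\le C(1+\omega^2+\omega d_i)\le C(1+X_i^2).
\end{equation}

Let $T'$ agree with $T$ on regular rows and equal $\hat\rho_i\one_p^\top$ on each irregular row $i$. Take a representation of $T$ that attains $\df(T)$. Setting the irregular coordinates of each $a_k$ to zero and adding one term with $w=\phi_0$ represents $T'$, at a total cost of at most $2\df(T)$.

Let $b(q)$ be the block that contains $\phi_q$, so that $N_{b(q)}\le4(n+q)$. Put $h^*=\max_kb(q_k)$, and let $r_b$ be the rank of $T'Q_b$. Then $r_b$ is at most the number of terms with $b(q_k)\ge b$. Since $\sum_{b\le h}N_b\le2N_h$, we obtain
\begin{equation}\label{eq:df}
T'\in\mc S_{h^*},\qquad N_{h^*}\le4\df(T),\qquad\sum_br_bN_b\le16\df(T).
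\end{equation}

\paragraph{Step 2: the noise.}
Define the deterministic set $\mc G=\{(i,j):|T_{ij}-\rho_i|\le B+1\}$. For each $h\le\bar h$, apply Proposition~\ref{prop:trim} to the variables $Y_{ij}1\{(i,j)\in\mc G\}$, with bounds $e^Bs_i$ and matrices $Q_0,\dots,Q_h$. Denote the results by $\mc R_h,Z_h,W_h$, and put $\eta_{h,b}=\|(e^BS)^{-1/2}Z_hQ_b\|_2$. Let $\xi$ be the smallest nonnegative number such that, for all $b\le h\le\bar h$,
\begin{equation}\label{eq:xi}
\tfrac12\sqrt{N_b}\,\eta_{h,b}\le23N_b+\sqrt{N_h}+\xi,\qquad\tfrac12W_h\le601N_h+\xi .
\end{equation}
Markov's inequality, a union bound and $N_b\ge2^{b+2}$ give
\begin{equation}\label{eq:xitail}
\Prob(\xi>x)\le e^{-x}\Big(\sum_he^{-\sqrt{N_h}}\sum_be^{-N_b}+\sum_he^{-N_h}\Big)\le e^{-x}.
\end{equation}

From now on let $h=\hat h\vee h^*$ and $\Delta=\wh T-T'\in\mc S_h$. Put $\Delta_b=\wh S^{1/2}\Delta Q_b$, so that $\sum_b\|\Delta_b\|_F^2=\|\Delta\|_{\hat s}^2$. Let $Z^\circ$ be $Z_h$ with its irregular rows set to zero. By \eqref{eq:reg}, $\|\wh S^{-1/2}Z^\circ Q_b\|_2\le C\eta_{h,b}$. Using \eqref{eq:xi}, $\|\Delta_b\|_*\le\sqrt n\|\Delta_b\|_F$ and $\sum_bn/N_b\le1$, we get
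\begin{equation}\label{eq:noise}
\langle Z^\circ,\Delta\rangle\le C\sum_{b\le h}\eta_{h,b}\|\Delta_b\|_*\le C\Omega(\Delta)+C(\sqrt{N_h}+\xi)\|\Delta\|_{\hat s}.
\end{equation}

\paragraph{Step 3: the loss.}
Let $\ell_{ij}$ be the $(i,j)$ term of $\mc L(\wh T)-\mc L(T')$. With $u_i=\hat\rho_i+\tau$, it equals
\[
\ell_{ij}=f_i(\wh T_{ij})-f_i(T'_{ij})-Y_{ij}\delta_{ij},\qquad\delta_{ij}=(\wh T_{ij}\wedge u_i)-(T'_{ij}\wedge u_i).
\]
In an irregular row, $|f_i'(\hat\rho_i)|\le\hat s_i$ and $\delta_{ij}\le\tau$. By \eqref{eq:curv},
\[
\sum_j\ell_{ij}\ge c\hat s_i\|\Delta_{i*}\|^2-Cp\hat s_i-\tau d_i\ge c\hat s_i\|\Delta_{i*}\|^2-C(1+X_i^2).
\]
In a regular row, $\Theta^*_{ij}\in I_i$, so $f_i'(\Theta^*_{ij})=P_{ij}$ and $|f_i'(T_{ij})-P_{ij}|\le Cs_i|D_{ij}|$. Strong convexity then gives
\[
f_i(\wh T_{ij})-f_i(T_{ij})\ge P_{ij}\Delta_{ij}+2cs_i\Delta_{ij}^2-Cs_iD_{ij}^2 .
\]
Note also that $P_{ij}\Delta_{ij}\ge-cs_i\Delta_{ij}^2-CP_{ij}$, by \eqref{eq:P}. There are three cases.
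\begin{itemize}
\item If $(i,j)\in\mc G\setminus\mc R_h$, then $T_{ij}\le u_i$ by \eqref{eq:reg}, so $\delta_{ij}\le\Delta_{ij}$. Hence
\[
\ell_{ij}\ge cs_i\Delta_{ij}^2-Cs_iD_{ij}^2-(Y_{ij}-P_{ij})\Delta_{ij}.
\]
\item If $(i,j)\in\mc G\cap\mc R_h$, then $T_{ij}\in I_i$, so $\delta_{ij}\le2\tau$. Hence
\[
\ell_{ij}\ge cs_i\Delta_{ij}^2-Cs_iD_{ij}^2-C(Y_{ij}+P_{ij}).
\]
\item If $(i,j)\notin\mc G$, then $|D_{ij}|>1$, so $\delta_{ij}\le(u_i-T_{ij})_+\le2\tau+|D_{ij}|\le CD_{ij}^2$. Hence
\[
\ell_{ij}\ge cs_i\Delta_{ij}^2-C(s_i+Y_{ij})D_{ij}^2 .
\]
\end{itemize}
Put $\Xi=\sum_{(i,j)\notin\mc G}Y_{ij}D_{ij}^2$. Summing over all entries,
\[
\mc L(\wh T)-\mc L(T')\ge c\|\Delta\|_{\hat s}^2-\langle Z^\circ,\Delta\rangle-C(\|D\|_s^2+\Xi+\Lambda+W_h).
\]
Insert \eqref{eq:xi} and \eqref{eq:noise}, and absorb the last term of \eqref{eq:noise} by the inequality $ab\le\epsilon a^2+b^2/(4\epsilon)$. This gives constants $c_0,\lambda_0>0$, depending only on $B$, such that
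\begin{equation}\label{eq:lower}
\mc L(\wh T)-\mc L(T')\ge c_0\|\Delta\|_{\hat s}^2-\lambda_0\{\Omega(\Delta)+N_h+\Upsilon\},\qquad\Upsilon=\|D\|_s^2+\Xi+\Lambda+\xi^2 .
\end{equation}

\paragraph{Step 4: conclusion.}
Since $T'\in\mc S_{h^*}$, the definition of $(\hat h,\wh T)$ gives
\[
\mc L(\wh T)-\mc L(T')\le\lambda\{\Omega(T')-\Omega(\wh T)+N_{h^*}-N_{\hat h}\}+1 .
\]
Combine this with \eqref{eq:lower}, using $\lambda\ge\lambda_0$ and $N_h\le N_{\hat h}+N_{h^*}$. The term $N_{\hat h}$ cancels, and
\begin{equation}\label{eq:basic}
c_0\|\Delta\|_{\hat s}^2\le\lambda\{\Omega(\Delta)+\Omega(T')-\Omega(T'+\Delta)+2N_{h^*}+\Upsilon\}+1 .
\end{equation}

We now use the standard decomposition of the nuclear norm \citep{rfp}. Let $A$ have rank $k$, and let $E''$ be the part of a matrix $E$ that is orthogonal to $A$ on both sides. Then $\|A+E''\|_*=\|A\|_*+\|E''\|_*$. The remainder $E'=E-E''$ has rank at most $2k$ and satisfies $\|E'\|_F\le\|E\|_F$. Thus
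\[
\|E\|_*+\|A\|_*-\|A+E\|_*\le2\|E'\|_*\le2\sqrt{2k}\,\|E\|_F .
\]
Applying this in each block, and then \eqref{eq:df} and Cauchy--Schwarz, we find
\[
\Omega(\Delta)+\Omega(T')-\Omega(T'+\Delta)\le12\sqrt{\df(T)}\,\|\Delta\|_{\hat s}.
\]
So \eqref{eq:basic} yields $\|\Delta\|_{\hat s}^2\le C\{\df(T)+\Upsilon\}$.

In regular rows $\Theta^*_{ij}\in I_i$, so $|\wh\Theta_{ij}-\Theta^*_{ij}|\le|\Delta_{ij}|+|D_{ij}|$. Irregular rows are covered by \eqref{eq:irr}. Therefore
\[
\|\wh\Theta-\Theta^*\|_s^2\le C\{\df(T)+\|D\|_s^2+\Xi+\Lambda+\xi^2\}.
\]
We have $\E\Xi\le e^B\|D\|_s^2$, $\E\Lambda\le Cn\le C\df(T)$ and $\E\xi^2\le2$. This proves the bound in expectation. If $\max_{i,j}|T_{ij}-\rho_i|\le B+1$, then $\Xi=0$, and \eqref{eq:Lambda} and \eqref{eq:xitail} prove the tail bound. \qed

\paragraph{Proof of Corollary \ref{cor}.}
Take $\rho_i=\rho^*$ and
\begin{equation}\label{eq:Tq}
T=\rho^*\one_n\one_p^\top+\alpha^*\one_p^\top+U^*V^{*\top}\Pi_q .
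\end{equation}
This replaces the rows of $\Gamma^*$ after the $q$th by zero. So $T\in\mc P(r,\rho^*,0)$ and $|T_{ij}-\rho^*|\le B$. Also $\df(T)\le n+r(n+q)$ and $\|T-\Theta^*\|_F^2\le M\|U^*\|_2^2\mu_{q+1}$. Apply the tail bound with $x=\sqrt{r(n+q)}$ and divide by $e^{\rho^*}$. \qed

\section{Proof of Theorem \ref{thm:mle}}\label{app:mle}

Let $s=e^{\rho^*}$, and let $\mc L_0$ be the negative log-likelihood. By Chernoff's bounds and \eqref{eq:P}, with probability at least $1-2e^{-cnps}$,
\[
\tfrac14e^{-B}nps\le\sum_{i,j}Y_{ij}\le2e^Bnps .
\]
Work on this event, and let $\tilde\rho$ be the intercept of $\wt\Theta=\wt\Theta_q$. The derivative of $\mc L_0$ in the intercept is $\sum\sigma(\wt\Theta_{ij})-\sum Y_{ij}$. Its first sum lies between $\frac12npe^{\tilde\rho-B}$ and $npe^{\tilde\rho+B}$. If $|\tilde\rho-\rho^*|>2B+2$, moving $\tilde\rho$ slightly towards $\rho^*$ would therefore be feasible and would decrease $\mc L_0$. Hence $|\tilde\rho-\rho^*|\le2B+2$.

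The matrix $T$ in \eqref{eq:Tq} is feasible. Put $\Delta=\wt\Theta-T$. All entries of $\wt\Theta$, $T$ and $\Theta^*$ are within a constant of $\rho^*\le0$, and $\sigma'\asymp s$ in that range. Thus
\[
0\ge\mc L_0(\wt\Theta)-\mc L_0(T)\ge cs\|\Delta\|_F^2-Cs\|T-\Theta^*\|_F\|\Delta\|_F-\langle Y-P,\Delta\rangle .
\]
Apply Proposition~\ref{prop:trim} with the single matrix $Q=(\phi_0,\dots,\phi_q)$, with $N=n+q+1$ and with bounds $e^Bs$. With probability at least $1-2e^{-N}$, we have $\|ZQ\|_2\le46\sqrt{e^BsN}$ and $W\le602N$. The matrix $\Delta=\Delta QQ^\top$ has rank at most $2r+1$, and $\|\Delta\|_\infty\le C$. So
\[
\langle Y-P,\Delta\rangle\le\|ZQ\|_2\|\Delta\|_*+W\|\Delta\|_\infty\le C\sqrt{srN}\,\|\Delta\|_F+CN .
\]
It follows that $\|\Delta\|_F^2\le C(rN/s+\|T-\Theta^*\|_F^2)$. The bound on $\|T-\Theta^*\|_F$ after \eqref{eq:Tq} completes the proof. \qed

\section{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

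\subsection{Upper Bound}

The constant estimator has error at most $B^2np$. Since $\mu_q+\zeta\lesssim p$, we also have $R\lesssim np$. This settles the case $ps<1$. For $ps\ge1$, by Theorem~\ref{thm:oracle} it suffices to find, for each $\Theta\in\mc P(r,\rho,\zeta)$, a matrix $T$ with
\begin{equation}\label{eq:goal}
\|T-\Theta\|_F^2\le16M^2R,\qquad\df(T)\le n+7sR .
\end{equation}

Let $\bar\mu_\ell=\mu_\ell+\zeta$ for $\ell<p$, and let $\bar\mu_p=0$. Since $\mc E=\Phi\Phi^\top\mc E$, we can write $V=\Phi\diag(\bar\mu_\ell^{1/2})\bar\Gamma$ with $\|\bar\Gamma\|_F\le2\sqrt M$. Take the singular value decomposition $U\bar\Gamma^\top=\sum_{k\le\bar r}\beta_ka_kz_k^\top$, with $\beta_k$ nonincreasing. Then
\[
\sum_k\beta_k\le\|U\|_F\|\bar\Gamma\|_F\le\beta:=2M\sqrt n .
\]
With $w_k=\Phi\diag(\bar\mu_\ell^{1/2})z_k$, we have
\[
L:=UV^\top=\sum_{k\le\bar r}\beta_ka_kw_k^\top,\qquad\|(I-\Pi_q)w_k\|^2\le\bar\mu_{q+1}.
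\]
Define
\[
k_0=\bar r\wedge\lfloor sR/n\rfloor,\qquad t_k=\bar r\wedge\lfloor\beta/\beta_k\rfloor,\qquad q_k=(p-1)\wedge(n\vee\lfloor sR/t_k\rfloor),
\]
with $t_k=\bar r$ if $\beta_k=0$. Then $t_k\ge1$ and $q_k\ge k_0$. Also $1/t_k\le1/\bar r+2\beta_k/\beta$, so $\sum_k1/t_k\le3$. Set
\[
T=\rho\one_n\one_p^\top+\alpha\one_p^\top+L\Pi_{k_0}+\sum_{k\le k_0}\beta_ka_kw_k^\top(\Pi_{q_k}-\Pi_{k_0}).
\]
Counting terms,
\[
\df(T)\le n+k_0(n+k_0)+\sum_{k\le k_0}(2n+sR/t_k)\le n+7sR .
\]
Because the $a_k$ are orthonormal,
\[
\|T-\Theta\|_F^2\le\sum_{k\le k_0}\beta_k^2\bar\mu_{q_k+1}+\bar\mu_{k_0+1}\sum_{k>k_0}\beta_k^2 .
\]

A term of the first sum vanishes if $q_k=p-1$. Otherwise, the pair $(t_k,q_k+1)$ is admissible in \eqref{eq:R}, and $t_k(n+q_k+1)/s>R$. This forces $n\bar\mu_{q_k+1}/t_k\le R$. As $\beta_k\le\beta/t_k$, the term is at most $4M^2R/t_k$. The first sum is thus at most $12M^2R$.

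The second sum is empty if $k_0=\bar r$. Otherwise $(k_0+1)n/s>R$, and the pair $(k_0+1,k_0+1)$ gives $n\bar\mu_{k_0+1}/(k_0+1)\le R$. Since $\sum_{k>k_0}\beta_k^2\le\beta^2/(k_0+1)$, this part is at most $4M^2R$. We have proved \eqref{eq:goal}.

\subsection{Lower Bound}

We use the hypercube method of \citet{assouad}. Let $A_1,\dots,A_d$ be matrices that are orthonormal in the Frobenius inner product. Suppose that $\rho\one_n\one_p^\top+a\sum_t\omega_tA_t\in\mc P(r,\rho,\zeta)$ for all $\omega\in\{\pm1\}^d$ and $0\le a\le a_0$. Then the minimax risk is at least
\begin{equation}\label{eq:cube}
c\min\{d/s,\ da_0^2\}.
\end{equation}
Indeed, $\sigma'\le e^Bs$ on the relevant range, so neighboring vertices have Kullback--Leibler divergence at most $2e^Bsa^2$. Take $a^2=a_0^2\wedge(4e^Bs)^{-1}$. By Pinsker's inequality, neighbors are within $1/2$ in total variation. Under the uniform prior, any estimator then gets each sign wrong with probability at least $1/4$, and each wrong sign costs at least $a^2$.

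In the constructions below, unspecified parameters are zero, and factors are padded with zero columns.

\paragraph{Row effects.}
Take $A_t=(2p)^{-1/2}(e_{2t-1}-e_{2t})\one_p^\top$ for $t\le\lfloor n/2\rfloor$, and $a_0^2=2pM^2$. Then \eqref{eq:cube} gives $c\min\{n/s,np\}$.

\paragraph{Column systems.}
Call a $p\times q$ matrix $O$ with orthonormal columns a \emph{$\gamma$-system} if $V=OH$ is allowed in $\mc P(r,\rho,\zeta)$ whenever the rows of $H$ have equal norms and $\|H\|_F^2\le M\gamma$. We need two examples.
\begin{itemize}
\item The matrix $(\phi_1,\dots,\phi_q)$ is a $\mu_q$-system. For $\mu_q>0$, take the first $q$ rows of $\Gamma$ to be $\diag(\mu_\ell^{-1/2})H$.
\item For $q\le p/2$ there is a $(\zeta/2)$-system. Take $q$ unit vectors with disjoint supports of size $2\lfloor p/(2q)\rfloor$, whose nonzero entries have equal magnitude and sum to zero. The supports cover at least $p/2$ coordinates. So $\mc E=OH$ satisfies $\|\mc E_{j*}\|^2\le2\|H\|_F^2/p\le M$.
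\end{itemize}

\paragraph{Unknown row embeddings.}
Let $O$ be a $\gamma$-system with $k\le\bar r$ columns and $\gamma>0$. Take
\[
V=(M\gamma/k)^{1/2}O,\qquad U=a(M\gamma/k)^{-1/2}\omega,\qquad\omega\in\{\pm1\}^{n\times k}.
\]
These are allowed for $a^2\le M^2\gamma/k^2$, and $UV^\top=a\,\omega O^\top$. With $d=nk$, \eqref{eq:cube} gives
\begin{equation}\label{eq:rowlb}
c\min\{kn/s,\ n\gamma/k\}.
\end{equation}

\paragraph{Unknown column embeddings.}
Let $O$ be a $\gamma$-system with $q$ columns. Let $k\le\bar r$ and $n_k=\lfloor n/k\rfloor$. Let $O'\in\R^{n\times k}$ consist of the normalized indicators of $k$ disjoint sets of $n_k$ rows. Take
\[
U=(Mn_k)^{1/2}O',\qquad V=a(Mn_k)^{-1/2}O\omega,\qquad\omega\in\{\pm1\}^{q\times k}.
\]
These are allowed for $a^2\le M^2\gamma n_k/(qk)$, and $UV^\top=aO'\omega^\top O^\top$. With $d=qk$, \eqref{eq:cube} gives
\begin{equation}\label{eq:collb}
c\min\{kq/s,\ n\gamma/k\}.
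\end{equation}

\paragraph{Conclusion.}
Let $(k,q)$ attain the maximum in \eqref{eq:R}. Then $R$ is at most the sum of the four quantities $\min\{x,y\}$ with $x\in\{kn/s,\,kq/s\}$ and $y\in\{n\mu_q/k,\,n\zeta/k\}$. The two that involve $\mu_q$ are bounded by constant multiples of \eqref{eq:rowlb} and \eqref{eq:collb} for the eigenvector systems, since $\mu_k\ge\mu_q$. For the two that involve $\zeta$, use the disjointly supported systems, with $k$ and $q$ replaced by $k\wedge\lfloor p/2\rfloor\ge k/2$ and $q\wedge\lfloor p/2\rfloor\ge q/2$. The minimax risk is therefore at least $cR$. Together with the bound for the row effects, this proves the theorem. \qed

\end{document}
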